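# A Sharp Batch-Size Threshold for Regularized Gauss-Newton on Overparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Gauss-Newton (GGN) method with self-concordant regularization uses the Hessian of the penalty as its damping matrix, and on large datasets it is run on mini-batches. We ask how large one batch must be for the method to keep a network that is already accurate. For a two-layer teacher with $k$ neurons and Gaussian inputs in dimension $d$, the answer is $(k+o(1))d$, the number of parameters of the teacher. Below this threshold, the iterates leave the set of accurate students with bounded weights. This holds at every width, with vanishing learning rates and unlimited fresh data, and for regularization strengths as small as $e^{-cd}$. Above it, a student of the teacher's width converges locally, up to an error proportional to the regularization strength. With weight decay, the same threshold obstructs networks of any depth, with no bound on the weights, when accuracy is measured in a relative Sobolev sense.

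## 1. Introduction

Gauss-Newton steps are affordable for large neural networks (NNs) because their linear system can be solved in the space of the samples, which is small when a mini-batch is used [3, 4]. The GGN-SCORE method [2] applies this idea to an objective with an explicit smooth penalty. Adeoye, Petersen and Bemporad [1] study the method on overparameterized two-layer networks. Their analysis concerns full batches, while their MNIST experiments use one epoch of batches of 16 samples.

For stochastic gradient descent, a small batch only adds noise, which a decreasing learning rate removes, and a weak penalty is a small perturbation. One might expect the same of regularized GGN. This suggests a basic question: *how many samples must one batch contain for the method to keep a network that it has already learned?*

It is known that computing gradient and curvature on the same samples creates a bias. When damping is centered at the current iterate and there is no penalty, every interpolating network is a fixed point for every batch size. Convergence results in that setting are given in [4, 5], and the bias for inconsistent linear systems is identified in [6]. With a penalty, the closest work is that of Dereziński, Bartan, Pilanci and Mahoney [7]. For ridge-regularized linear predictors, they show that a determinantal sketch larger than the effective dimension gives an unbiased Newton step once the ridge parameter is reduced. Related equivalences between subsampling and additional regularization hold for linear models and frozen neural features [8, 9, 10]. These results suggest comparing the batch size with a number of degrees of freedom. However, they treat fixed features, whereas an overparameterized NN can represent one function with many different Jacobians. Likewise, the bounds on network Jacobians in [11, 12] concern random weights, not every accurate network.

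In this paper, we determine the threshold, with its leading constant, in the teacher-student setting with the activation and regularizer of [1]. Both layers are trained, and the lower bound is uniform in the student's width. To our knowledge, no such threshold was known for a model that learns its features.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_H^2=y^\top Hy$. The norms $\|\cdot\|_{L^q}$ refer to the standard Gaussian measure. The orthogonal projection onto a subspace $V$ is $P_V$. Positive constants $c,C$ may change from line to line. They, and the meaning of "$d$ large", depend only on the quantities named in each statement.

## 2. Mini-Batch GGN for Learning Neural Networks

The student is the two-layer NN
$$
\Phi(x;\theta)=\kappa\sum_{i=1}^n v_i\,\varrho(u_i^\top x),\qquad \varrho(t)=\frac{t}{1+e^{-t}},
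$$
where $\kappa>0$ is any scaling, $\theta=(U,v)$, and $U\in\mathbb R^{n\times d}$ has rows $u_i^\top$. The SiLU activation $\varrho$ is analytic, with $|\varrho'|\le2$ and $|\varrho''|\le1$. We make the following assumptions.

**A.1** Inputs are $x\sim N(0,I_d)$ and labels are $\Phi^*(x)=F(\Pi x)$, where $\Pi\in\mathbb R^{k\times d}$ has orthonormal rows. The function $F$ is fixed as $d$ grows. Every step uses $b$ fresh independent samples.

**A.2** The teacher is $F(z)=\sum_{i=1}^k v_i^*\varrho(u_i^{*\top}z)$, with $k\ge3$, all $v_i^*\neq0$, and linearly independent $u_i^*\in\mathbb R^k$.

**G.1** The regularizer is the self-concordant smoothing of the $\ell_1$-norm used in [1], namely $g(\theta)=\sum_l\big(\sqrt{\mu^2+\theta_l^2}-\mu\big)$ with $\mu>0$.

Under A.2, $\langle\nabla F,y\rangle$ is a nonzero analytic function for each $y\ne0$. Hence, for $z\sim N(0,I_k)$,
$$
\mathbb P\big(\langle\nabla F(z),y\rangle=0\big)=0\qquad\text{for all }y\neq0. \tag{1}
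$$
Under G.1, we have $g(\theta)\le\|\theta\|^2/(2\mu)$ and
$$
\frac{I}{\mu\chi(\theta)}\preceq\nabla^2g(\theta)\preceq\frac I\mu,\qquad \chi(\theta)\triangleq\big(1+\|\theta\|_\infty^2/\mu^2\big)^{3/2}.
$$

### 2.1. The regularized step

Let $r=\Phi^*-\Phi(\cdot\,;\theta)$. The objective is $\mathcal L(\theta)=\frac12\|r\|_{L^2}^2+\tau g(\theta)$, with $\tau>0$. For a batch $x_1,\dots,x_b$, let $J$ have rows $\nabla_\theta\Phi(x_j;\theta)^\top$, and put $\mathbf r=(r(x_j))_{j\le b}$ and $H=\nabla^2g(\theta)$. The update of [1], applied to this batch, is $\theta\mapsto\theta+\alpha\Delta$, where
$$
\Delta=(J^\top J+b\tau H)^{-1}(J^\top\mathbf r-b\tau\nabla g). \tag{2}
$$

We call learning rates $\alpha_t\in(0,1]$ *admissible* if each is chosen before its batch is drawn, and $\sum_t\alpha_t=\infty$ whenever the iterates are bounded. The rule of [1] is $\alpha_t=\bar\alpha_t/(1+M_g\eta_t)$, where $M_g$ is a self-concordance constant and $\eta_t$ is the Newton decrement of the penalty. It is admissible when $\sum_t\bar\alpha_t=\infty$.

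Set $\lambda=(\mathbf r-J\Delta)/(b\tau)$. Rearranging (2), and then taking the inner product with $\Delta$, gives
$$
H\Delta+\nabla g=J^\top\lambda, \tag{3}
$$
$$
\|\Delta\|_H^2+\langle\nabla g,\Delta\rangle=\lambda^\top\mathbf r-b\tau\|\lambda\|^2. \tag{4}
$$
By (3), the step can be small only if $\nabla g$ is close to the span of the $b$ sample gradients. This requirement does not weaken as $\tau\to0$.

## 3. Theoretical Result

For $\Lambda\ge1$, consider the students with bounded weights, and the accurate ones among them:
$$
\mathcal R_\Lambda=\Big\{\theta:\ \max_i\|u_i\|\le\Lambda,\ \ \kappa\|v\|\|U\|_F\le\Lambda,\ \ \|\theta\|_\infty\le\Lambda\mu\Big\},
$$
$$
\mathcal A_\Lambda(\varepsilon)=\{\theta\in\mathcal R_\Lambda:\ \|r\|_{L^2}\le\varepsilon\}.
$$
We also use the error of the best predictor that sees only two linear features,
$$
\varepsilon_2\triangleq\min_{V\subset\mathbb R^k,\ \dim V=2}\big\|F(z)-\mathbb E[F(z)\mid P_Vz]\big\|_{L^2}.
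$$
The minimum is attained by compactness. It is positive by (1), since $k\ge3$.

**Theorem 1.** *Suppose that A.1, A.2 and G.1 hold. Fix $\delta\in(0,1)$ and $\Lambda\ge1$. The following properties hold for $d$ large.*

**P.1 (Below the threshold.)** *There are $\varepsilon,c>0$, depending only on $F,\delta,\Lambda$, with the following property. If $b\le(k-\delta)d$ and $\tau\ge\mu e^{-cd}$, then for all $n,\kappa,\mu$, all $\theta\in\mathcal A_\Lambda(\varepsilon)$ and all $0<\alpha\le 3/(2\chi(\theta))$,*
$$
\mathbb E\,g(\theta+\alpha\Delta)\le g(\theta)-c\,\alpha/\mu. \tag{5}
$$

**P.2 (Far below the threshold.)** *For every $\varepsilon<\varepsilon_2$ there is $c>0$, depending only on $F,\varepsilon,\Lambda$, such that the same conclusion holds when $b\le cd$ and $\tau\ge\mu e^{-cd}$.*

**P.3 (Above the threshold.)** *Let $n=k$, and let $\theta^*$ have $u_i=\Pi^\top u_i^*$ and $v_i=v_i^*/\kappa$. There are $R_0,c,C>0$, depending only on $F,\delta,\kappa,\mu$, with the following property. If $b\ge(k+\delta)d$ and $e^{-cd}\le\tau\le c$, then*
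$$
\big(\mathbb E\|\theta+\Delta-\theta^*\|^2\big)^{1/2}\le C\big(\|\theta-\theta^*\|^2+\tau\big)\qquad\text{whenever }\|\theta-\theta^*\|\le R_0. \tag{6}
$$
*For admissible rates with $\sum_t\alpha_t^2\le S$, we have $\limsup_t\|\theta_t-\theta^*\|\le C\tau$ with probability at least $1-C(\|\theta_0-\theta^*\|^2+S)$.*

Inequality (5) says that an accurate network keeps shrinking, at a rate independent of $\tau$. It therefore cannot stay accurate.

**Corollary 1.** *In the setting of P.1 or P.2, use admissible rates with $\alpha_t\chi(\theta_t)\le3/2$ on $\mathcal A_\Lambda(\varepsilon)$. The first time $T$ at which $\theta_T\notin\mathcal A_\Lambda(\varepsilon)$ satisfies*
$$
\mathbb E\sum_{t<T}\alpha_t\le\frac{\|\theta_0\|^2}{2c}.
$$
*Almost surely, $\theta_t\notin\mathcal A_\Lambda(\varepsilon)$ for infinitely many $t$.*

If all weights are at most $\mu/2$ in absolute value, then $\chi<3/2$, so every learning rate in $(0,1]$ is covered.

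**Remark 1.** Fix $n\ge k$, $\kappa$ and $\mu$, and pad $\theta^*$ with zero neurons. Since $\|\theta\|^2\le g(\theta)^2+2\mu g(\theta)$, each sublevel set of $g$ lies in some $\mathcal R_\Lambda$ with $\Lambda$ independent of $d$. This has two consequences below the threshold.

First, a minimizer of $\mathcal L$ has $g(\theta)\le g(\theta^*)$ and $\|r\|_{L^2}^2\le2\tau g(\theta^*)$. For suitable $\Lambda$ and small $\tau$, it is interior to $\mathcal A_\Lambda(\varepsilon)$. Thus the method almost surely does not converge to a minimizer of its own objective.

Second, start at $\theta^*$ and choose $\Lambda$ with $\{g\le100\,g(\theta^*)\}\subset\mathcal R_\Lambda$. The maximal inequality for the supermartingale $g(\theta_{t\wedge T})$ shows that, with probability at least $0.99$, the exit occurs because the error exceeds $\varepsilon$. This $\varepsilon$ depends on neither $d$ nor $\tau$.

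The obstruction comes from the first layer, and it extends to other architectures.

**Theorem 2.** *Assume A.1, with any $k\ge1$ and any $F\in\mathcal C^1(\mathbb R^k)$ satisfying (1). Let $g=\frac12\|\cdot\|^2$ and $\delta\in(0,1)$. There are $\varepsilon,c>0$, depending only on $F,\delta$, such that the following holds for $d$ large and $b\le(k-\delta)d$. Let $\Phi(x;\theta)=\Psi(Ux;\theta')$ be any model with parameters $\theta=(U,\theta')$, where $\Psi$ is differentiable at $(Ux;\theta')$ for almost every $x$. Suppose that $\nabla_x\Phi\ne0$ almost everywhere and*
$$
\mathbb E\,\frac{r^2+\|\nabla_xr\|^2}{\|\nabla_x\Phi\|^2}\le\varepsilon^2,\qquad \|r\|_{L^4}^2\le e^{cd}\,\tau\|U\|^2.
$$
*Then $\mathbb E\,g(\theta+\alpha\Delta)\le g(\theta)-c\alpha\|U\|^2$ for all $\alpha\in(0,1]$. In particular, $\mathbb E\Delta\neq0$.*

The proof of P.3 also applies to weight decay, so the constant $k$ in Theorem 2 cannot be increased.

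The proofs are in Appendix B. Their main step is as follows. The first-layer gradient of $\Phi$ has the form $h(x)x^\top$, and multiplying it by $U^\top$ gives $\nabla_x\Phi(x)\,x^\top$. This matrix depends only on the function that the network computes. For an accurate student it is usually close to $\nabla\Phi^*(x)x^\top$, which varies over $kd$ dimensions. We show that no combination of $(k-\delta)d$ such matrices approximates a prescribed matrix, even if the student behaves arbitrarily on a small fraction of the inputs. The step in (3) is therefore large, and (4) shows that it decreases $g$.

**Remark 2.** If $J^\top J$ in (2) is computed on an independent batch, then $\mathbb E\Delta$ is a positive definite matrix times $-\nabla\mathcal L$. It vanishes exactly at the critical points of $\mathcal L$. The bias in Theorem 1 is thus caused by sharing the batch.

## 4. A Solvable Example

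The constants above are not explicit. In place of numerical experiments, we compute the size of the effect in one case.

Let the teacher be one ReLU neuron, $\Phi^*(x)=\max(u^{*\top}x,0)$ with $\|u^*\|=1$. Take a ReLU student with $n=\kappa=1$, and let $g=\frac12\|\cdot\|^2$. At $\theta=\sqrt s\,(u^*,1)$ the student computes $s\,\Phi^*$. For $\tau<1/2$, the objective is minimized on this ray at $s=1-2\tau$.

**Proposition 1.** *For small $\tau$, there are amplitudes $s=s(\tau,b,d)>0$ at which $\mathbb E\Delta=0$, such that*
$$
\lim_{d\to\infty,\ b/d\to\bar b}\ \ \lim_{\tau\downarrow0}\ s=\min\{1,\bar b/2\}.
$$

*Proof.* Only the $N\sim\mathrm{Bin}(b,1/2)$ samples with $z_j=u^{*\top}x_j>0$ contribute. Let $W$ be the Gram matrix of their components orthogonal to $u^*$. On these samples, $JJ^\top=s(W+2zz^\top)$ and $\mathbf r+J\theta=(1+s)z$. By (3) and the definition of $\lambda$,
$$
\theta+\Delta=J^\top(JJ^\top+b\tau I)^{-1}(\mathbf r+J\theta).
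$$
The first-layer component orthogonal to $u^*$ has mean zero by symmetry. Put $q=z^\top(W+b\tau I/s)^{-1}z$. By the Sherman-Morrison formula, the other two components both equal $(1+s)s^{-1/2}q/(1+2q)$. Hence $\mathbb E\Delta=0$ if and only if
$$
\frac s{1+s}=\mathbb E\,\frac q{1+2q}.
$$

The matrix $W$ is Wishart with $d-1$ degrees of freedom and is independent of $z$. As $\tau\downarrow0$, $q$ tends to a variable $q_0$ that does not depend on $s$. Given $N$, it is a ratio $\chi^2_N/\chi^2_{d-N}$ of independent chi-squared variables if $N<d$, and is infinite otherwise. By bounded convergence and the intermediate value theorem, there are roots tending to the solution of $s/(1+s)=\mathbb E[q_0/(1+2q_0)]$.

Finally, $N/d\to\bar b/2$ in probability. The right side therefore tends to $\bar b/(2+\bar b)$ if $\bar b<2$, and to $1/2$ otherwise. ∎

Thus, as the penalty vanishes, this equilibrium retains only the fraction $b/(2d)$ of the teacher. The factor 2 appears because half of the samples do not activate the neuron.

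## 5. Conclusion

We showed that regularized GGN needs as many samples in each batch as the teacher has parameters, to leading order. A wider student, a smaller learning rate, a polynomially small penalty and more batches do not lower this requirement. The matching convergence result is local and concerns a student of the teacher's width. We do not prove convergence from random initialization. Our lower bounds use isotropic inputs, so they do not predict the MNIST results of [1]. Finding the threshold for strongly anisotropic inputs is a natural next step.

## Appendix A. Preliminary results

### A.1. Useful results on Gaussian batches

We use the following standard facts.

- **(F1)** [13] An $N\times d$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt N+t$ with probability at least $1-e^{-t^2/2}$. If $N\le d$, its least singular value is at least $\sqrt d-\sqrt N-t$ with the same probability bound.
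- **(F2)** A centered Gaussian vector in $\mathbb R^N$ with covariance $\succeq m^2I$ has norm at most $t\sqrt N$ with probability at most $(\sqrt e\,t/m)^N$.
- **(F3)** For $t\le1$, every subset of the unit ball of $\mathbb R^N$ contains a $t$-net with at most $(3/t)^N$ points.

Let $X$ have rows $x_j^\top$, and let $X_E$ consist of the rows in $E$. For arbitrary vectors $y_j$,
$$
\sigma_{\min}(X_E)^2\sum_{j\in E}\|y_j\|^2\le\Big\|\sum_{j\in E}y_jx_j^\top\Big\|_F^2\le\|X\|^2\sum_{j\in E}\|y_j\|^2, \tag{7}
$$
where the lower bound requires $|E|\le d$. For $y\neq0$ we write $\hat y=y/\|y\|$. Then $\|\hat y-\hat y'\|\le2\|y-y'\|/\|y\|$.

**Lemma 1.** *Let $a$ be a random vector of fixed dimension that depends continuously on a parameter in a compact set. Suppose that $\mathbb P(\langle a,y\rangle=0)=0$ for every parameter and every $y\neq0$. Given $\beta,K>0$, there are $c_0,c\in(0,1]$, uniform in the parameter, with the following property. For $d$ large and $b\le Kd$ independent copies $a_j$, with probability at least $1-e^{-cd}$,*
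$$
\#\{j:|\langle a_j,y\rangle|<c_0\}\le\beta d\qquad\text{for every unit vector }y.
$$

*Proof.* By compactness and the reverse Fatou lemma, $\mathbb P(|\langle a,y\rangle|\le t)\to0$ as $t\downarrow0$, uniformly over unit vectors $y$ and the parameter. Choose $c_0,R$ so that, uniformly,
$$
\mathbb P\big(|\langle a,y\rangle|\le2c_0\ \text{ or }\ \|a\|>R\big)\le\beta/(2K).
$$
For fixed $y$, Hoeffding's inequality shows that this event occurs for at most $\beta d$ indices, except with probability $e^{-\beta^2d/(2K)}$. Take a union bound over a $(c_0/R)$-net of the sphere, whose size is independent of $d$. ∎

### A.2. Batches below the threshold

Put $a(x)=\nabla F(\Pi x)$. Consider a measurable field $w:\mathbb R^d\to\mathbb R^N$ that is nonzero almost everywhere, and a matrix $L\in\mathbb R^{k\times N}$ with $\|L\|\le1$. We call $x$ *$(t_0,\zeta)$-aligned* if
$$
\|Lw(x)\|\ge t_0\|w(x)\|\qquad\text{and}\qquad\Big\|\frac{Lw(x)}{\|Lw(x)\|}-\hat a(x)\Big\|\le\zeta.
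$$
The next proof uses the split into nearly sparse and spread vectors from [14, 15].

**Lemma 2.** *Assume A.1 and (1), and fix $\delta\in(0,1)$. There is $\beta=\beta(k,\delta)>0$ such that, for each $t_0\in(0,1]$, there are $\zeta,c_1\in(0,1]$ depending only on $F,\delta,t_0$ with the following property. Let $d$ be large, and suppose that either*

*(a) $b\le\beta d$, or*

*(b) $b\le(k-\delta)d$ and $\mathbb P(x\text{ is not }(t_0,\zeta)\text{-aligned})\le\beta/(8k)$.*

*Then, for each fixed $A\in\mathbb R^{N\times d}$, with probability at least $1-e^{-c_1d}$,*
$$
\Big\|\sum_{j=1}^b\omega_j\hat w(x_j)x_j^\top-A\Big\|_F\ge c_1\big(\sqrt d\,\|\omega\|+\|A\|_F\big)\qquad\text{for all }\omega\in\mathbb R^b. \tag{8}
$$

*Proof.* Denote the sum by $Y(\omega)$. We intersect finitely many events, each of probability at least $1-e^{-cd}$. The first, from (F1), is $\|X\|\le C_0\sqrt d$ with $C_0=\sqrt k+2$. By (7), it gives
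$$
\|A\|_F\le\|Y(\omega)-A\|_F+C_0\sqrt d\,\|\omega\|.
$$
It therefore suffices to prove $\|Y(\omega)-A\|_F\ge c\sqrt d\,\|\omega\|$.

*Step 1: nearly sparse vectors.* Let $\beta\le\min\{1/16,\delta/(4k)\}$. For $|E|\le\beta d$, consider the bounds
$$
\sigma_{\min}(X_E)\ge\sqrt d/2,\qquad\sum_{j\in E}\|Ax_j\|^2\le d\|A\|_F^2/16.
$$
The first fails with probability at most $e^{-d/32}$. For $A\neq0$, the variable $\|Ax\|^2/\|A\|_F^2$ is a convex combination of squared standard Gaussians, so $\mathbb E\exp(\|Ax\|^2/(4\|A\|_F^2))\le\sqrt2$. The second bound thus fails with probability at most $2^{\beta d/2}e^{-d/64}$. There are at most $(ek/\beta)^{\beta d}$ such sets $E$. Fix $\beta$ small enough that both bounds hold for all of them with probability at least $1-e^{-cd}$.

Let $P_E$ project onto the span of the $x_j$, $j\in E$. The two bounds give $\|AP_E\|_F\le\|A\|_F/2$. If $\omega$ is supported on $E$, then $Y=YP_E$, and so
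$$
\|Y-A\|_F^2\ge\|Y\|_F^2-\|Y\|_F\|A\|_F+\|A\|_F^2\ge\tfrac34\|Y\|_F^2.
$$
By (7), $\|Y-A\|_F\ge\sqrt d\,\|\omega\|/4$.

Set $s_0=1/(16C_0)$. If $\|\omega_{E^c}\|\le s_0\|\omega\|$ for some $|E|\le\beta d$, it follows that
$$
\|Y(\omega)-A\|_F\ge\Big(\frac{1-s_0}4-C_0s_0\Big)\sqrt d\,\|\omega\|\ge\frac{\sqrt d}8\|\omega\|.
$$
This settles case (a). In case (b), it remains to treat the vectors with
$$
\|\omega_{E^c}\|>s_0\|\omega\|\qquad\text{for all }|E|\le\beta d. \tag{9}
$$

*Step 2: a bound for every possible set of exceptional samples.* Write $\hat a_j=\hat a(x_j)$. By Lemma 1, we may assume that for every unit $y$, at most $\beta d/4$ indices have $|\langle\hat a_j,y\rangle|<c_0$. Put $m_0=c_0s_0t_0$ and $q=d-2k-\lceil\beta d\rceil$. For $d$ large, $q\ge d/2$ and $kq-b\ge\delta d/2$.

Fix a deterministic set $E$ with $|E|\le\beta d/4$. Condition on all the $\Pi x_j$ and on the $x_j$ with $j\in E$. Let $Q_E$ be an orthogonal projection of rank $q$ that annihilates the rows of $\Pi$, the rows of $LA$, and the $x_j$ with $j\in E$. The vectors $Q_Ex_j$, $j\notin E$, are then independent standard Gaussians in its range. Define
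$$
G_E(\psi)=\sum_{j\notin E}\psi_j\hat a_j(Q_Ex_j)^\top,\qquad
\Omega_E=\Big\{\psi\in\mathbb R^{E^c}:\|\psi\|\le1,\ \sum_{j\notin E}\psi_j^2\hat a_j\hat a_j^\top\succeq m_0^2I_k\Big\}.
$$

For $\psi\in\Omega_E$, the matrix $G_E(\psi)$ is a Gaussian vector of dimension $kq$ with covariance $\succeq m_0^2I$. By (F2), for $\xi\in(0,1)$,
$$
\mathbb P\big(\|G_E(\psi)\|_F\le2\xi\sqrt d\big)\le(5\xi/m_0)^{kq}.
$$
Take a union bound over a $(\xi/C_0)$-net of $\Omega_E$, remove the conditioning, and sum over $E$. The failure probability is at most
$$
2^b(3C_0/\xi)^b(5\xi/m_0)^{kq}\le(30C_0/m_0)^{kd}\,\xi^{\delta d/2}\le e^{-d}
$$
for a small constant $\xi$. By (7), $G_E$ is $C_0\sqrt d$-Lipschitz. We may therefore assume that
$$
\|G_E(\psi)\|_F\ge\xi\sqrt d\qquad\text{for all }|E|\le\beta d/4\text{ and all }\psi\in\Omega_E. \tag{10}
$$

*Step 3: spread vectors.* Set $\zeta=\xi/(2C_0)$, and let $E$ be the set of samples that are not aligned. By Hoeffding's inequality, we may assume $|E|\le\beta d/4$. Given $\omega$ satisfying (9), put
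$$
\psi_j=\omega_j\|L\hat w(x_j)\|/\|\omega\|,\qquad j\notin E.
$$
For a unit vector $y$, discard $E$ and the indices with $|\langle\hat a_j,y\rangle|<c_0$. At most $\beta d/2$ indices are discarded, so (9) gives $\sum_{j\notin E}\psi_j^2\langle\hat a_j,y\rangle^2\ge m_0^2$. Thus $\psi\in\Omega_E$.

Multiplication by $L$ on the left and $Q_E$ on the right removes $A$ and all the terms in $E$. By alignment, (7) and (10),
$$
\|Y(\omega)-A\|_F\ge\|LY(\omega)Q_E\|_F\ge\|\omega\|\big(\|G_E(\psi)\|_F-\zeta C_0\sqrt d\big)\ge\frac\xi2\sqrt d\,\|\omega\|.\qquad∎
$$

### A.3. Batches above the threshold

**Lemma 3.** *In the setting of P.3, there are $R_0,c_2>0$ such that, for $d$ large and each $\theta$ with $\|\theta-\theta^*\|\le R_0$, we have $J^\top J\succeq c_2bI$ with probability at least $1-e^{-c_2d}$.*

*Proof.* For small $R_0$, the pair $(UU^\top,v)$ stays in a compact set, independent of $d$, on which $UU^\top\succ0$ and all $v_i\ne0$. Write a parameter direction as $\psi=(MU+Y,v')$, with $M\in\mathbb R^{k\times k}$ and $YU^\top=0$. With $z=Ux$,
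$$
\langle\nabla_\theta\Phi(x;\theta),\psi\rangle=\langle\varphi(z),(M,v')\rangle+h(z)^\top Yx.
$$
Here $h_i(z)=\kappa v_i\varrho'(z_i)$, and $\varphi$ has components $h_i(z)z_l$ and $\kappa\varrho(z_i)$.

The components of $h$ are linearly independent, since $\varrho'$ is not constant. So are those of $\varphi$. Indeed, suppose that $\sum_ic_i\varrho(z_i)+\sum_{i,l}c_{il}\varrho'(z_i)z_l\equiv0$. For $i\neq l$, the mixed derivative gives $c_{il}\varrho''(z_i)+c_{li}\varrho''(z_l)\equiv0$, so $c_{il}=0$. The expansion $\varrho(t)=t/2+t^2/4+O(t^4)$ then gives $c_i+c_{ii}=c_i+2c_{ii}=0$.

First let $b=b_0\triangleq\lceil(k+\delta)d\rceil$. Write $z$ as $(UU^\top)^{1/2}$ times a standard Gaussian vector. By analyticity, Lemma 1 applies to both $h$ and $\varphi$, with $\beta=\delta/2$. For each of them, we may thus assume that every unit vector has inner product at least $c_0$ in absolute value with at least $N=\lceil(k+\delta/2)d\rceil$ of the sampled values. By (F1), (7) and $|\varrho(t)|\le|t|$, we may also assume $\|J\|\le C\sqrt d$.

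Let $\|\psi\|=1$. If $\|Y\|_F\le s\le1/2$, then $\|(M,v')\|\ge c$, and hence $\|J\psi\|\ge(c-Cs)\sqrt d$. Fix $s$ so that this coefficient is positive.

If $\|Y\|_F>s$, condition on the $z_j=Ux_j$. The entries of $J\psi$ are independent Gaussians with variances
$$
\|Y^\top h(z_j)\|^2\ge s^2\langle h(z_j),y\rangle^2/k,
$$
where $y$ is a top left singular vector of $Y$. At least $N$ of these variances are at least $s^2c_0^2/k$. Bounding the joint density of those entries and multiplying by the volume of a ball gives $\mathbb P(\|J\psi\|\le2\xi\sqrt d)\le(C\xi)^N$. These directions have a $(\xi/C)$-net with at most $(3C/\xi)^{k(d+1)}$ points, and $N-k(d+1)\ge\delta d/4$ for $d$ large. For small $\xi$, a union bound gives $\|J\psi\|\ge\xi\sqrt d$ for all of them, with probability at least $1-e^{-cd}$.

For $b>b_0$, form $\lfloor b/b_0\rfloor$ disjoint blocks of size $b_0$. By Markov's inequality, at least half of them satisfy the bound just proved, with probability at least $1-2e^{-cd}$. Summing over these blocks finishes the proof. ∎

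### A.4. Regularity of accurate students

**Lemma 4.** *Assume A.1 and A.2. Let $\gamma>0$ and $\theta\in\mathcal A_\Lambda(\varepsilon_2-\gamma)$. Put $h(x)=\kappa(v_i\varrho'(u_i^\top x))_{i\le n}$ and $w=\|U\|_Fh$. With constants depending only on $F,\Lambda,\gamma$,*
$$
\|U\|_F\ge c,\qquad\|r\|_{L^4}\le C,\qquad\mathbb E\|\nabla r\|^2\le C\|r\|_{L^2},\qquad\mathbb E\frac{r^2}{\|w\|^2}\le C\|r\|_{L^2}^{1/5}.
$$

*Proof.* All derivatives in this proof are in $x$. Put $m=\kappa\|v\|\|U\|_F\le\Lambda$. Then
$$
\|\nabla\Phi\|\le\|w\|\le2m,\qquad\|\nabla^2\Phi\|_F\le\Lambda\max_i\|u_i\|\le\Lambda^2.
$$
Thus $r$ is $C$-Lipschitz with $\|r\|_{L^2}\le\varepsilon_2$, and Gaussian concentration gives $\|r\|_{L^{18}}\le C$. If $r_l$ is the degree-$l$ Hermite component of $r$, the Cauchy-Schwarz inequality gives
$$
\mathbb E\|\nabla r\|^2=\sum_l l\,\|r_l\|_{L^2}^2\le\|r\|_{L^2}\big(\mathbb E\|\nabla r\|^2+\mathbb E\|\nabla^2r\|_F^2\big)^{1/2}\le C\|r\|_{L^2}.
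$$

*The student uses at least three directions.* Let $V\subset\mathbb R^d$ have dimension at most two. The vector $P_Vx$ is a function of $P_{\Pi V}\Pi x$ and $(I-\Pi^\top\Pi)x$, and the latter is independent of $\Pi x$. Hence $\|\Phi^*-\mathbb E[\Phi^*\mid P_Vx]\|_{L^2}\ge\varepsilon_2$. Subtracting a conditional expectation is a contraction in $L^2$. Combining this with the Gaussian Poincaré inequality on $V^\perp$, we get
$$
\gamma\le\|\Phi-\mathbb E[\Phi\mid P_Vx]\|_{L^2}\le\|P_{V^\perp}\nabla\Phi\|_{L^2}. \tag{11}
$$
Taking $V=\{0\}$ gives $m\ge\gamma/2$. Taking $V=\operatorname{span}(\mathbb E\nabla\Phi)$ and applying the Poincaré inequality to $\nabla\Phi$ gives $\gamma\le\Lambda\max_i\|u_i\|$. This proves $\|U\|_F\ge c$.

Let $\pi_i=v_i^2/\|v\|^2$, $\gamma_1=\gamma/(4\Lambda)$, and $I_V=\{i:\|P_{V^\perp}u_i\|>\gamma_1\|u_i\|\}$. By (11),
$$
\gamma\le2\kappa\sum_i|v_i|\,\|P_{V^\perp}u_i\|\le2\Lambda\big(\gamma_1+\pi(I_V)^{1/2}\big),
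$$
so $\pi(I_V)\ge\gamma_1^2$. Draw three indices independently from $\pi$. With probability at least $\gamma_1^6$, each belongs to $I_V$, where $V$ is the span of the previously drawn neurons. Call such a triple *good*.

*A negative moment.* We claim that $\mathbb E\|w\|^{-5/2}\le C$. The quantity $\|w\|^2=m^2\sum_i\pi_i\varrho'(u_i^\top x)^2$ is at least $m^2\gamma_1^6/3$ times the conditional average of $\sum_{l=1}^3\varrho'(u_{i_l}^\top x)^2$ over good triples. By Jensen's inequality and the inequality of arithmetic and geometric means, it suffices to bound
$$
\mathbb E\prod_{l=1}^3|\varrho'(u_{i_l}^\top x)|^{-5/6} \tag{12}
$$
uniformly over good triples.

The variables $z_l=\hat u_{i_l}^\top x$ have a covariance matrix with determinant at least $\gamma_1^4$ and norm at most 3. Their joint density is therefore at most $Ce^{-\|z\|^2/6}$. Next,
$$
\varrho'(t)=\frac{e^t(1+e^t+t)}{(1+e^t)^2},\qquad\text{so}\qquad|\varrho'(t)|\ge\tfrac14e^{-|t|}|t-t_*|,
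$$
where $t_*<-1$ is the zero of $1+e^t+t$. For $0<s\le\Lambda$, put $z_*=t_*/s$. Since $1/s\le|z_*|\le|z|+|z-z_*|$, we obtain
$$
|\varrho'(sz)|^{-1}\le4e^{\Lambda|z|}\Big(1+\frac{|z|}{|z-z_*|}\Big).
$$
The $5/6$ power of the right side is integrable against $e^{-z^2/6}$, uniformly in $z_*$. This bounds (12) and proves the claim.

Finally, Hölder's inequality gives
$$
\mathbb E\frac{r^2}{\|w\|^2}\le(\mathbb E|r|^{10})^{1/5}\big(\mathbb E\|w\|^{-5/2}\big)^{4/5}\le C\big(\|r\|_{L^2}\|r\|_{L^{18}}^9\big)^{1/5}.\qquad∎
$$

## Appendix B. Proof of the main results

In both theorems, $\nabla_U\Phi(x;\theta)=h(x)x^\top$ and $\nabla_x\Phi=U^\top h(x)$, where $h(x)$ is the gradient with respect to the first pre-activation. The next lemma turns (8) into a decrease of the penalty.

**Lemma 5.** *Suppose that $\nabla^2g\preceq DI$ everywhere, $H\succeq(D/\chi)I$, and $\alpha\chi\le3/2$. Fix a matrix $B\ne0$, and put $w=Bh$ and $A=B\nabla_Ug$. If (8) holds with probability at least $1-e^{-c_1d}\ge1/2$, then*
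$$
\frac{\mathbb Eg(\theta+\alpha\Delta)-g(\theta)}\alpha\le-\frac{c_1^2\|A\|_F^2}{16D\|B\|^2}+\frac{2D\|B\|^2}{c_1^2}\,\frac bd\,\mathbb E\frac{r^2}{\|w\|^2}+\frac{e^{-c_1d/2}\|r\|_{L^4}^2}{4\tau}. \tag{13}
$$

*Proof.* Taylor's theorem and (4) give
$$
\frac{g(\theta+\alpha\Delta)-g(\theta)}\alpha\le\langle\nabla g,\Delta\rangle+\tfrac34\|\Delta\|_H^2=\lambda^\top\mathbf r-b\tau\|\lambda\|^2-\tfrac14\|\Delta\|_H^2. \tag{14}
$$
The right side is always at most $\|\mathbf r\|^2/(4b\tau)$. By the Cauchy-Schwarz inequality, the batches on which (8) fails contribute at most the last term of (13).

Now suppose that (8) holds, and put $\omega_j=\lambda_j\|w(x_j)\|$. Multiplying the $U$-block of (3) by $B$ gives
$$
B(H\Delta)_U=\sum_j\omega_j\hat w(x_j)x_j^\top-A.
$$
Since $\|H\Delta\|\le\sqrt D\|\Delta\|_H$, it follows that
$$
c_1\big(\sqrt d\,\|\omega\|+\|A\|_F\big)\le\sqrt D\,\|B\|\,\|\Delta\|_H. \tag{15}
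$$
With $Z^2=\sum_jr(x_j)^2/\|w(x_j)\|^2$, we obtain
$$
\lambda^\top\mathbf r\le\|\omega\|Z\le\tfrac18\|\Delta\|_H^2+\frac{2D\|B\|^2Z^2}{c_1^2d}.
$$
Insert this in (14), and bound the remaining term $-\frac18\|\Delta\|_H^2$ by $-c_1^2\|A\|_F^2/(8D\|B\|^2)$ using (15). Taking expectations proves (13). ∎

**Proof of Theorem 1.**

*P.1 and P.2.* Take $B=\|U\|_FI$, $D=1/\mu$ and $L=\Pi U^\top/\|U\|_F$. Then $w$ is the field of Lemma 4, and
$$
\|w\|\le2\Lambda,\qquad Lw=\Pi\nabla_x\Phi=a-\Pi\nabla_xr.
$$

We first check the hypotheses of Lemma 2. For P.2, case (a) applies once $c\le\beta$, with $\delta=1/2$ and $t_0=1$. We use Lemma 4 with $\gamma=\varepsilon_2-\varepsilon$.

For P.1, require $\varepsilon\le\varepsilon_2/2$ and use Lemma 4 with $\gamma=\varepsilon_2/2$. Choose $a_0>0$ with $\mathbb P(\|a\|<2a_0)\le\beta/(16k)$. Set $t_0=\min\{1,a_0/(2\Lambda)\}$, and take $\zeta,c_1$ from Lemma 2. Every $x$ with $\|a(x)\|\ge2a_0$ and $\|\nabla_xr(x)\|\le\zeta a_0$ is aligned. By Lemma 4 and Markov's inequality, the second condition fails with probability at most $C\varepsilon/(\zeta a_0)^2$. Case (b) therefore applies for small $\varepsilon$.

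On $\mathcal R_\Lambda$, we have $\|\nabla_Ug\|_F^2\ge\|U\|_F^2/(\mu^2(1+\Lambda^2))$. If $\tau\ge\mu e^{-c_1d/4}$, Lemmas 4 and 5 give
$$
\frac{\mathbb Eg(\theta+\alpha\Delta)-g(\theta)}\alpha\le\frac{\|U\|_F^2}\mu\Big(-\frac{c_1^2}{16(1+\Lambda^2)}+C\,\frac bd\,\varepsilon^{1/5}\Big)+\frac{Ce^{-c_1d/4}}\mu.
$$
For P.1, use $b/d\le k$ and decrease $\varepsilon$. For P.2, take $b/d$ small. In either case the bracket is at most a negative constant. Since $\|U\|_F\ge c$, this proves (5) for $d$ large.

*P.3.* Put $\tilde\theta=\theta^*-\theta$, with $\|\tilde\theta\|\le R_0$, and write $\mathbf r=J\tilde\theta+\mathbf s$. Taylor's theorem gives
$$
|\mathbf s_j|\le C\sum_{i=1}^k\big((\tilde u_i^\top x_j)^2+|\tilde v_i|\,|\tilde u_i^\top x_j|\big).
$$
Thus $\|\mathbf s\|/\sqrt b$ has $L^4$-norm at most $C\|\tilde\theta\|^2$. With $K=J^\top J+b\tau H$, equation (2) becomes
$$
\Delta-\tilde\theta=K^{-1}\big(J^\top\mathbf s-b\tau(H\tilde\theta+\nabla g)\big).
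$$
On the ball we have $cI\preceq H\preceq CI$ and $\|\nabla g\|\le C$. Also, $\|K^{-1}J^\top\|\le\|K^{-1/2}\|$.

On the event of Lemma 3, these bounds give $\|\Delta-\tilde\theta\|\le C(\|\mathbf s\|/\sqrt b+\tau)$. Off that event, they give $\|\Delta-\tilde\theta\|\le C(\|\mathbf s\|/\sqrt{b\tau}+1)$. The latter case contributes at most $Ce^{-c_2d/4}\tau^{-1/2}$ to the $L^2$-norm, which is at most $C\tau$ when $e^{-c_2d/6}\le\tau\le1$. This proves (6), with a constant that we call $C_1$.

Decrease $R_0$ so that $C_1R_0\le1/2$, and require $4C_1\tau\le R_0$. Then $\mathbb E\|\Delta\|^2\le4R_0^2$ on the ball. The function $V(\theta)=(\|\tilde\theta\|-2C_1\tau)_+^2$ is the squared distance to a ball, so its gradient is 2-Lipschitz. By (6),
$$
\langle\nabla V,\mathbb E\Delta\rangle\le-2\sqrt V\big(\|\tilde\theta\|/2-C_1\tau\big)=-V.
$$
Hence
$$
\mathbb EV(\theta+\alpha\Delta)\le(1-\alpha)V(\theta)+4R_0^2\alpha^2.
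$$

Let $T'$ be the exit time from the ball of radius $R_0$. The process
$$
V(\theta_{t\wedge T'})+4R_0^2\Big(S-\sum_{l<t\wedge T'}\alpha_l^2\Big)
$$
is a nonnegative supermartingale, and $\mathbb E\sum_{t<T'}\alpha_tV(\theta_t)<\infty$. Since $V\ge R_0^2/4$ outside the ball, the maximal inequality gives
$$
\mathbb P(T'<\infty)\le4\|\theta_0-\theta^*\|^2/R_0^2+16S.
$$
On $\{T'=\infty\}$, the sequence $V(\theta_t)$ converges almost surely. Its limit is zero because $\sum_t\alpha_t=\infty$. ∎

**Proof of Corollary 1.** By (5), the process $g(\theta_{t\wedge T})+(c/\mu)\sum_{l<t\wedge T}\alpha_l$ is a nonnegative supermartingale. Hence
$$
\mathbb E\sum_{t<T}\alpha_t\le\mu g(\theta_0)/c\le\|\theta_0\|^2/(2c).
$$
The set $\mathcal A_\Lambda(\varepsilon)$ is bounded, so admissibility forces $T<\infty$ almost surely. The same argument applies conditionally from every starting time. ∎

**Proof of Theorem 2.** Take $B=U^\top$, $L=\Pi$, $D=\chi=1$ and $t_0=1/2$. Then $w=\nabla_x\Phi$ and $\|A\|_F=\|U^\top U\|_F\ge\|U\|^2$.

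Since $\nabla\Phi^*=\Pi^\top a$, every $x$ with $\|\nabla_xr\|\le(\zeta/4)\|\nabla_x\Phi\|$ is aligned. By Markov's inequality, the remaining inputs have probability at most $16\varepsilon^2/\zeta^2$. Thus Lemma 2(b) applies for small $\varepsilon$. If $c\le c_1/4$, Lemma 5 gives
$$
\frac{\mathbb Eg(\theta+\alpha\Delta)-g(\theta)}\alpha\le\|U\|^2\Big(-\frac{c_1^2}{16}+\frac{2k\varepsilon^2}{c_1^2}+\frac{e^{-c_1d/4}}4\Big).
$$
The bracket is at most $-c_1^2/32$ for $\varepsilon$ small and $d$ large. Finally, $U\ne0$ because $\nabla_x\Phi\neq0$, so the convexity of $g$ gives $\langle\nabla g,\mathbb E\Delta\rangle<0$. ∎
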